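\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Pure Markov Equilibria Can Fail to Exist Where Finite Memory Succeeds:
Time-Inconsistent Stopping under Weighted Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tan, Wei and Zhou showed that a stopping problem with weighted discounting may have no
stationary pure equilibrium. We ask what a pure rule must depend on for existence to be
restored. Costs are nonnegative, and the weighting distribution has finite moments of orders
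$2$ and $-1$. First, calendar time is not enough. For every such non-exponential discount
function there is a problem, with Brownian state and smooth bounded costs, in which no Borel
rule depending on time and state is an equilibrium. This holds on the infinite horizon and on
every long finite horizon, and it follows from an explicit differential criterion. Second,
memory is enough. For a one-dimensional diffusion on the infinite horizon, with a smooth,
bounded, positive terminal cost and a marginal cost of waiting that has only simple zeros,
there is a pure equilibrium that switches among countably many interval rules. In it, no self
gains from a delay of any length. Finitely many rules suffice for our counterexamples and for
the real option problem of Tan, Wei and Zhou. One double zero can destroy all equilibria of
this type.
\end{abstract}

\section{Introduction}

An agent who discounts non-exponentially disagrees with her later selves about when to stop.
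Following Strotz \cite{Str}, her behavior is described by an equilibrium of the game among
these selves. Tan, Wei and Zhou \cite{TWZ} found that this description can be empty. In their
real option problem, the smooth pasting (SP) candidate is an equilibrium exactly when one
inequality on the parameters holds, and otherwise there is no equilibrium stopping rule.

A stopping rule in \cite{TWZ} is a function of the current state only. This is a real
restriction, even when the data are stationary. A procrastinator who has no stationary pure
equilibrium may have a periodic one, in which she works to self-enforcing deadlines
\cite{OR}. In discrete time with a finite horizon, backward induction always yields a pure
equilibrium depending on time and state. The result of \cite{TWZ} therefore leaves open
whether the agent can do without randomization, and what she must keep track of in order to
do so. This paper makes two contributions to that question.

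The first is that a calendar does not restore existence. We allow every Borel rule $u(t,x)$,
which is the class of feedback controls used in \cite{BM}. Theorem \ref{T1} gives a
differential inequality, involving only the cost of waiting until the horizon, under which
there is no equilibrium unless waiting is one. Proposition \ref{P1} applies it to every
non-exponential weighted discount function (WDF) satisfying our moment condition, on long
finite horizons as well as the infinite one.

The argument of \cite{TWZ} cannot give this. It excludes stopping at points to which the
process returns at once, and in one dimension every point is of that kind. In space-time
there are many sets that are visited only finitely often, from deadlines to fractal sets, and
we have to exclude all of them. We write the benefit of future stopping as a potential with
kernel essentially $\sqrt\theta\,e^{-\xi^2/2\theta}$. This kernel increases in $\theta$,
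which yields an estimate in the spirit of Li and Yau \cite{LY}. The estimate confines the
stopping set locally to a H\"older-$\frac12$ curve. A subset of such a curve that is visited
only finitely often is not visited at all.

The second contribution is that a simple kind of memory does restore existence. The agent
remembers an interval, and replaces it by another one when the state reaches one of its
endpoints. Theorem \ref{T2} constructs an exact pure equilibrium of this kind for a general
one-dimensional diffusion on the infinite horizon, provided the marginal cost of waiting has
only simple zeros. Finitely many intervals suffice in the examples of Proposition \ref{P1}.
They also suffice in the real option problem, whether or not SP works. Proposition \ref{P3}
shows that the condition on the zeros cannot be dropped.

The closest existence results are the following. Bodnariu, Christensen and Lindensj\"o
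\cite{BCL}, extending the mixed strategies of \cite{CL}, solve the real option problem with
two discount rates by stopping at a random level of a functional involving local time. We use
a solution of their type as an auxiliary object. We obtain it by penalization, a method
studied for time-inconsistent stopping in \cite{LuoYu}. Wang and Zhou \cite{WZ} prove that
pure equilibria $u(t,x)$ exist on a finite horizon when a nonnegative reward is maximized
under decreasing impatience. Proposition \ref{P1} shows that no such theorem holds for the
cost functional of \cite{TWZ}. Nutz and Zhang \cite{NZ} give a discrete-time conditional
stopping problem with time-dependent equilibria but no stationary one. The equilibria of
Theorem \ref{T2} satisfy the strong equilibrium condition of \cite{BZZ,BWZ}. Describing
strategies by automata is standard in repeated games \cite{Rub}, and using the exit from an
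interval as a coin is familiar from Skorokhod embedding \cite{CW}.

Section \ref{S2} sets up the model. Sections \ref{S3} and \ref{S4} present the two results
with their applications, and Section \ref{S5} concludes. The longer proofs are in Appendix A.

\section{The Model}\label{S2}

\subsection{Time preferences}

The discount function is a WDF \cite{EWZ}, that is, $h(t)=\int e^{-rt}dF(r)$ for a
probability distribution $F$ on $(0,\infty)$. Throughout,
\begin{equation}\label{mom}
F\text{ is not a point mass},\qquad \int (r^2+r^{-1})\,dF(r)<\infty .
\end{equation}
This covers pseudo-exponential discounting, and $h(t)=(1+\gamma t)^{-\beta/\gamma}$ with
$\gamma<\beta$.

A \emph{profile} is a function $v=(v_r)$ of $r\in(0,\infty)\cap\supp F$. We write
\[
\av v=\int v_r\,dF(r),\quad \bar r=\av r,\quad D(v)=\av{(\bar r-r)v_r},\quad
\|v\|=\av{(1+r^2)|v_r|}.
\]
If $v$ is nonincreasing in $r$, Chebyshev's rearrangement inequality gives
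\begin{equation}\label{cheb}
D(v)\ge0,\qquad \av{e^{-rt}v_r}\ge h(t)\av v\quad(t>0).
\end{equation}
Both inequalities are strict unless $v$ is $F$-a.e.\ constant.

\subsection{Stopping rules and equilibria}

The state solves $dX_t=b(X_t)dt+\sigma(X_t)dW_t$ in an open interval $I$, which it never
leaves. Here $b$ and $\sigma>0$ are locally Lipschitz, and $L$ denotes the generator. The
running cost $f\ge0$ is continuous. The terminal cost $g>0$ is bounded and $C^2$. The horizon
is $T\in(0,\infty]$. Given $X_t=x$, a stopping time $\tau\in[t,T]$ costs
\[
J(\tau)=\E\Big[\int_t^\tau h(s-t)f(X_s)ds+h(\tau-t)g(X_\tau)\Big],
\]
where the last term is $0$ if $\tau=\infty$. The \emph{profile of $\tau$} is
\[
v_r=\E\Big[\int_t^\tau e^{-r(s-t)}f(X_s)ds+e^{-r(\tau-t)}g(X_\tau)\Big]-g(x).
\]
It is nonincreasing in $r$, it is at least $-g(x)$, and $\av v=J(\tau)-g(x)$. Put
\[
\varphi_r=f+Lg-rg,\qquad \varphi=f+Lg-\bar rg .
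\]
We call $\varphi$ the \emph{marginal cost of waiting}.

\begin{definition}[Markov rule]
A Markov rule is a Borel set $S\subset[0,T)\times I$. It defines the stopping times
$\tau_s=\inf\{v\ge s:(v,X_v)\in S\}\wedge T$.
\end{definition}

\begin{definition}[Rule with memory]\label{Dmem}
Let $T=\infty$. A rule with memory has a finite or countable set of modes. Each mode $m$ has
a nondegenerate interval $I_m$ that is closed in $I$, and a closed stopping set
$S_m\subset I_m$. Each endpoint $e\in I$ of $I_m$ has a successor mode, whose interval
contains $e$ in its interior. The intervals cover $I$.

Started from $(m,x)$ with $x\in I_m$, the memory $M_t$ equals $m$ up to and including the
first time that $X$ is at an endpoint of $I_m$. It then passes to the successor, and so on.
We require that a.s.\ only finitely many switches occur in bounded time. The rule defines
$\tau_s=\inf\{v\ge s:X_v\in S_{M_v}\}$.
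\end{definition}

Neither kind of rule uses randomization. The rules of \cite{TWZ} correspond to a single mode.

\begin{definition}[Equilibrium stopping rule]
A rule is an equilibrium if
\begin{equation}\label{eq}
J(\tau_t)\le g(x)\qquad\text{and}\qquad
\liminf_{\epsilon\downarrow0}\frac{J(\tau_{t+\epsilon})-J(\tau_t)}{\epsilon}\ge0
\end{equation}
in every state. The states are the pairs $(t,x)$ with $t<T$ for a Markov rule, and the pairs
$(m,x)$, with $t=0$, for a rule with memory.
\end{definition}

These are the two conditions of \cite{TWZ}. They are imposed in all states, including those
reached only after an earlier self has failed to stop.

\section{Nonexistence of Pure Markov Equilibria}\label{S3}

In this section $X$ is a standard Brownian motion. Let
\[
U^0(t,x)=J(T)-g(x)
\]
be the excess cost of waiting until the horizon. Put $H=\int_0^\infty h(s)ds=\av{1/r}$. By
Jensen's inequality, $\bar rH>1$.

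\subsection{A benchmark with deadlines}

Let $T=\infty$, $f\equiv1$ and $g\equiv K$, with $1/\bar r<K<H$. Since $\varphi<0$, a
stationary equilibrium cannot stop anywhere \cite{TWZ}. Never stopping costs $H>K$, so there
is no stationary equilibrium.

Waiting for a time $s$ has excess cost $\int_0^s(h+Kh')$. As $-h'/h$ is decreasing, this is
negative on an interval $(0,s_0)$ and zero at $s_0$. Hence
$S=\{s_0,2s_0,\dots\}\times\R$ is an equilibrium. It is the continuous-time form of the
periodic equilibria of \cite{OR}.

\subsection{A criterion for nonexistence}

When $U^0$ is sufficiently concave where it is nonnegative, no Markov rule can play the role
of these deadlines.

\begin{theorem}\label{T1}
Let $X$ be a standard Brownian motion and $T\le\infty$. Suppose that $f,g',g''$ are bounded,
$\sup\varphi<0$, and $U^0\in C^{1,2}([0,T)\times\R)$. Put
$\rho=\sup_x\av{r^2}g(x)/(2|\varphi(x)|)$, and assume that
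\begin{equation}\label{crit}
\tfrac12U^0_{xx}-U^0_t+\rho U^0<0\qquad\text{on }\{(t,x):t<T,\ U^0(t,x)\ge0\}.
\end{equation}
Then an equilibrium Markov rule exists if and only if $U^0\le0$ everywhere.
\end{theorem}

The proof is in Appendix A.1. The time derivative in (\ref{crit}) has the opposite sign to
the one in the Bellman equation.

\begin{proposition}\label{P1}
Let $F$ satisfy (\ref{mom}). There are $\eta>0$ and a nonempty open interval of constants $K$
such that the problem with standard Brownian state,
\[
f(x)=1+\eta e^{-x^2/2},\qquad g\equiv K,
\]
has no equilibrium Markov rule for $T=\infty$, nor for any sufficiently large finite $T$.
\end{proposition}

\begin{proof}
Write $s=T-t\in(0,\infty]$ and
\[
\Psi(s,x)=\int_0^s\frac{h(\theta)}{\sqrt{1+\theta}}\,e^{-x^2/(2+2\theta)}d\theta,\qquad
H_1=\Psi(\infty,0),\qquad \Gamma(s)=\av{e^{-rs}(r^{-1}-H)}.
\]
Take $K=H+\eta\vartheta H_1$ with $\vartheta\in(0,1)$. Then
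\[
U^0=\eta\Psi(s,x)-\eta\vartheta H_1(1-h(s))-\Gamma(s).
\]
The ratio $\Gamma/h$ is nondecreasing, $\Gamma(0)=0$ and $\Gamma'(0)=\bar rH-1>0$. So
$\Gamma(s)\ge\gamma(s\wedge1)h(s)$ for some $\gamma>0$. Fix
\[
0<\eta<\min\{\bar rH-1,\ \gamma h(1),\ \gamma/(2H_1)\}.
\]
Then $\sup\varphi<0$, and $\rho$ is bounded uniformly in $\vartheta$.

For $s\le1$ we have $U^0<0$, because $\Psi\le s$. For $s\ge1$,
\[
U^0\le\eta(\Psi(\infty,x)-\vartheta H_1)-\gamma h(s)/2 .
\]
On $\{U^0\ge0\}$, both $U^0$ and $h(s)$ are therefore $O(1-\vartheta)$, and $|x|\le1/2$ once
$\vartheta$ is close to $1$. There $-U^0_t\le(1+\eta)h(s)$, while $U^0_{xx}=\eta\Psi_{xx}$ is
below a negative constant independent of $\vartheta$ and $T$. Thus (\ref{crit}) holds for all
$T$ when $\vartheta$ is close to $1$.

Finally, $U^0(0,0)=\eta H_1(1-\vartheta)>0$ for $T=\infty$, and $U^0(0,0)$ tends to this
value as $T\to\infty$. Theorem \ref{T1} applies.
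\end{proof}

\section{Existence of Equilibria with Memory}\label{S4}

We return to a general diffusion and take $T=\infty$. Let $V^\infty(x)=J(\infty)\le\infty$ be
the cost of never stopping. A zero of $\varphi$ is \emph{simple} if $\varphi$ has a nonzero
derivative there.

\subsection{The existence theorem}

\begin{theorem}\label{T2}
Suppose that every zero of $\varphi$ is simple.
\begin{enumerate}
\item[(i)] There is an equilibrium rule with memory. It satisfies
$J(\tau_\epsilon)\ge J(\tau_0)$ in every state and for every $\epsilon>0$.
\item[(ii)] The rule can be taken to have finitely many modes if each end of $I$ has either a
neighborhood on which $\varphi>0$ or a neighborhood on which $V^\infty<g$.
\item[(iii)] There is a closed set $\Sigma\subset\{V^\infty\ge g\}$ with the following
property. Given a component of $I\setminus\Sigma$, the rule in (i) or (ii) can be chosen to
have a mode whose interval is the closure of that component, and in which the agent stops on
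first reaching $\Sigma$.
\end{enumerate}
\end{theorem}

The proof is in Appendix A.2. Its main point is to make a self willing to stop where
$\varphi<0$. Her failure to stop must start a new plan that costs her exactly $g$, and that
no later self wants to cut short. We build such plans from a stationary randomized solution,
by removing all stopping near the current state and adding a little stopping afterwards. The
construction is locally uniform in the starting point, which keeps the memory finite.

In Proposition \ref{P1}, $\varphi$ has no zeros and $V^\infty(\pm\infty)=H<K$. For
$T=\infty$, those problems therefore have a pure equilibrium with finitely many modes but no
pure Markov equilibrium.

\subsection{The real option problem}

\begin{proposition}\label{P2}
Let $dX_t=bX_tdt+\sigma X_tdW_t$ on $(0,\infty)$, with $b<r$ for $F$-a.e.\ $r$ and
$\av{1/(r-b)}<\infty$. Let $f\in C^1[0,\infty)$ be nonnegative, increasing, concave and
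unbounded, and let $g\equiv K>f(0)\av{1/r}$. Then there is an equilibrium with finitely many
modes. One of its modes has an interval $(0,\underline x]$, and in that mode the agent stops
on first reaching $\underline x$.
\end{proposition}

\begin{proof}
Since $f'>0$, the function $\varphi=f-\bar rK$ has only simple zeros. It is positive near
$\infty$. Near $0$,
\[
V^\infty(x)\le f(0)\av{1/r}+f'(0)x\av{1/(r-b)}<K .
\]
So Theorem \ref{T2}(ii) applies, and $\Sigma$ avoids a neighborhood of $0$. If $\Sigma$ were
empty, part (iii) would give $V^\infty\le K$, whereas $V^\infty(x)\to\infty$ as $x\to\infty$.
Take $\underline x=\min\Sigma$.
\end{proof}

The real option problem of \cite{TWZ} is the case $f(x)=x$, $b=0$. Under (\ref{mom}), a
threshold policy is thus an equilibrium outcome even when SP fails. Starting below the
threshold, the other modes are used only after a deviation.

\subsection{The role of simple zeros}

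\begin{proposition}\label{P3}
Let $X$ be a standard Brownian motion, $g\equiv1$ and $f(x)=\bar r-\eta\min(x^2,1)$. If
$\eta>0$ is small enough, no rule with memory in the sense of Definition \ref{Dmem} is an
equilibrium.
\end{proposition}

\begin{proof}
The function $-h'/h$ decreases from $\bar r$ and has a negative derivative at $0$. Hence
$h'(s)+\bar rh(s)\ge c_0(s\wedge1)h(s)$ for some $c_0>0$. The Burkholder--Davis--Gundy
inequality gives $\E\int_0^{\tau\wedge1}X_s^2ds\le2x^2+C\,\E(\tau\wedge1)^2$. For small
$\eta$ there is therefore $c_1>0$ such that, for every $\tau$,
\[
J(\tau)-1=\E\int_0^\tau\big[h'+\bar rh-\eta h\min(X_s^2,1)\big]ds
\ge c_1\E(\tau\wedge1)^2-2\eta x^2 .
\]

Given an equilibrium, choose a mode $m$ and $\delta>0$ with $[0,\delta]$ in the interior of
$I_m$. At a point $x\in S_m\cap(0,\delta]$ we would have $\tau_\epsilon\downarrow0$. The
expansion (\ref{exp}) below, applied to the Markov process $(M,X)$, would then give
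$\varphi(x)\ge0$, which is false.

So from $(m,x)$ with $0<x<\delta/2$, the agent waits at least until $X$ leaves $(0,\delta)$.
This gives $\E(\tau_0\wedge1)^2\ge c_2x$ with $c_2>0$. Hence $J(\tau_0)>1$ for small $x$,
contradicting (\ref{eq}).
\end{proof}

\section{Conclusions}\label{S5}

For every WDF satisfying (\ref{mom}), pure equilibria can fail to exist even when rules may
depend on time, and even when the horizon is finite. On the infinite horizon, remembering an
interval restores existence whenever the marginal cost of waiting has simple zeros.

Condition (\ref{crit}) is only a sufficient condition, and Theorem \ref{T1} does not cover
the real option problem. That problem has an equilibrium with finite memory. We have not
determined whether it also has a time-dependent Markov equilibrium when SP fails.

\appendix
\section{Appendix: Proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line.

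\subsection{Proof of Theorem \ref{T1}}

If $U^0\le0$, then $S=\emptyset$ is an equilibrium. Conversely, fix an equilibrium $S$.

Write $Z_s=(s,X_s)$. Let $p(\theta,\xi)=(2\pi\theta)^{-1/2}e^{-\xi^2/2\theta}$, and let
$P_\theta$ be the heat semigroup. For $z=(t,x)$, let $u(z)$ be the profile of $\tau_t$, so
that $U=\av u\le0$. Let $u^+(z)$ be the profile of
$\tau^+=\lim_{\epsilon\downarrow0}\tau_{t+\epsilon}$. By It\^o's formula, the profile of any
$\tau$ equals $\E\int_t^\tau e^{-r(s-t)}\varphi_r(X_s)ds$, and so is bounded by $C(1+1/r)$.

\begin{lemma}\label{L1}
If $z=(t,x)\in S$, then $\av{u^+(z)}=0$ and $D(u^+(z))\ge|\varphi(x)|$. The expected number
of visits of $Z$ to $S$ during a time interval of length one is bounded, uniformly in the
interval and the starting point.
\end{lemma}

\begin{proof}
By the Markov property, the profile of $\tau_{t+\epsilon}$ is
\[
\E\int_0^\epsilon e^{-rs}\varphi_r(X_{t+s})ds+e^{-r\epsilon}\E u_r(Z_{t+\epsilon}).
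\]
Hence $\E u_r(Z_{t+\epsilon})\to u^+_r(z)$ and $\av{u^+(z)}\le0$. By dominated convergence,
\begin{equation}\label{exp}
J(\tau_{t+\epsilon})-g(x)=\E U(Z_{t+\epsilon})
+\epsilon\big(\varphi(x)-\av{ru_r^+(z)}\big)+o(\epsilon).
\end{equation}
Suppose $\tau_t=t$ a.s. By (\ref{eq}), the left side is at least $-o(\epsilon)$. Since
$U\le0$, we get $\av{u^+(z)}=0$ and $D(u^+(z))=-\av{ru^+_r(z)}\ge|\varphi(x)|$. This proves
the first claim.

It also shows that $\tau^+=t$ a.s.\ is impossible, since it would give $u^+(z)=0$. By the
zero--one law, $\tau^+>t$ a.s.\ from every point. By the strong Markov property,
$Z_{\tau^+}\in S$ a.s.\ on $\{\tau^+<T\}$.

For $z\in S$ and $\delta>0$,
\[
\inf|\varphi|\le\av{r|u^+_r(z)|}\le C\av{(1+r)\E[1-e^{-r(\tau^+-t)}]}
\le C\big(\delta+\Prob_z(\tau^+>t+\delta)\big).
\]
So there is $\delta>0$ such that each visit is followed, with conditional probability at
least $\delta$, by a time $\delta$ without visits. The number of visits in an interval of
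length $\delta$ is then dominated by a geometric random variable.
\end{proof}

\begin{lemma}\label{L2}
There is an atomless measure $n$ on $S$ such that, for all $(t,x)$ and measurable $\psi\ge0$,
\begin{equation}\label{revuz}
\E_{t,x}\sum_{v>t}(\psi1_S)(Z_v)=\int_{v>t}p(v-t,y-x)\psi(v,y)\,n(dv,dy).
\end{equation}
The bounded function $Q=U^0-U$ is $C^1$ in $x$. With $\theta=v-t$, it satisfies
\begin{equation}\label{pot}
Q(t,x)=\int_{\theta>0}k(\theta;v,y)\,\theta\,p(\theta,y-x)\,n(dv,dy).
\end{equation}
Here $k$ is positive, bounded and nonincreasing in $\theta$, and $e^{\rho\theta}k$ is
nondecreasing in $\theta$.
\end{lemma}

\begin{proof}
We take the Revuz measure \cite{Rev} of the visits,
\[
n(\psi)=\int\E_{0,x}\sum_{v>0}(\psi1_S)(Z_v)\,dx .
\]
It has no atoms because $X_v$ has a density. Brownian motion started from Lebesgue measure is
reversible on any bounded time interval. The visits in such an interval are finite in number,
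and, counted backwards, they are stopping times of the reversed process. Its strong Markov
property gives, for $q\ge0$,
\[
\int q(x)\,\E_{t,x}\sum_{v>t}(\psi1_S)(Z_v)\,dx=\int_{v>t}P_{v-t}q(y)\,\psi(v,y)\,n(dv,dy).
\]
So (\ref{revuz}) holds for each $t$ and a.e.\ $x$. To obtain it for all $x$, use it at time
$t+\epsilon$, apply $P_\epsilon$, and let $\epsilon\downarrow0$.

For $z\in S$ put $\kappa(\theta;z)=\av{e^{-r\theta}u^+_r(z)}$. It is nonnegative by
(\ref{cheb}) and Lemma \ref{L1}. Let $T_1\le T_2\le\cdots$ be the successive visits strictly
after $t$, set equal to $T$ once they are exhausted. Then $J(T_1)-g=U$, on $S$ by Lemma
\ref{L1} and off $S$ by definition. Moreover $J(T_j)\to J(T)$, and
\[
J(T_{j+1})-J(T_j)=\E[\kappa(T_j-t;Z_{T_j});\,T_j<T].
\]
Summing over $j$ gives (\ref{pot}) with $k=\kappa/\theta$.

For $z=(v,y)\in S$ let $a(s)=\int_{(0,s]}u_r^+(z)dF(r)$. The profile $u^+(z)$ is
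nonincreasing, has mean zero and is at least $-g(y)$. So $0\le a(s)\le g(y)(1-F(s))$. By
Fubini's theorem, $k(\theta)=\int_0^\infty e^{-s\theta}a(s)ds$. Thus $k$ is nonincreasing and
log-convex, with
\[
|\varphi(y)|\le k(0)=D(u^+(z))\le\bar rg(y),\qquad -k'(0)\le\av{r^2}g(y)/2 .
\]
Hence $-k'/k\le\rho$.

Finally write $Q=\sum_{j\ge0}Q_j$, where $Q_0$ collects the visits with $\theta>1$, and $Q_j$
for $j\ge1$ collects those with $2^{-j}<\theta\le2^{1-j}$. By the Markov property and Lemma
\ref{L1}, $Q_j(t,\cdot)=P_{2^{-j}}q_j$ with $|q_j|\le C2^{-j}$. For $j=0$ we also use the
boundedness of $Q$ and the inequality $\kappa(1+\theta)\le2\kappa(\theta)$ for $\theta\ge1$.
So $|\partial_xQ_j|\le C2^{-j/2}$, and $Q$ is $C^1$ in $x$.
\end{proof}

\begin{lemma}\label{L3}
Each point of $[0,T)\times\R$ has a neighborhood $O$ and a constant $N$ such that
$|x-x'|^2\le N|t-t'|$ for all $(t,x),(t',x')\in S\cap O$.
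\end{lemma}

\begin{proof}
Let $z=(t,x)\in S$. We have $Q\ge U^0$ everywhere, with equality at $z$. In particular
$U^0(z)\ge0$ and $Q_x(z)=U^0_x(z)$. Put $B=\int_{\theta>0}k\,p(\theta,y-x)\,dn$.

For $0<\delta<\theta$,
\[
k(\theta-\delta)\,(\theta-\delta)\,p(\theta-\delta,\xi)
\le e^{\rho\delta}\Big(1-\frac\delta{2\theta}\Big)k(\theta)\,\theta\,p(\theta,\xi).
\]
Integrating against $n$ gives
\[
U^0(t+\delta,x)\le Q(t+\delta,x)
\le e^{\rho\delta}\Big(U^0(z)-\frac\delta2\int_{\theta>\delta}k\,p(\theta,y-x)\,dn\Big).
\]
Letting $\delta\downarrow0$, we obtain
\begin{equation}\label{LY}
B/2\le\rho U^0(z)-U^0_t(z).
\end{equation}
The same kernel inequality gives $Q(t-\delta,\cdot)\ge e^{-\rho\delta}Q(t,\cdot)$.

Next, $e^w\ge1+w$ yields
\[
\theta p(\theta,y-x-\xi)\ge p(\theta,y-x)\big(\theta+\xi(y-x)-\xi^2/2\big).
\]
Taking $\xi=\pm1$ shows that $k\,|y-x|\,p(\theta,y-x)$ is $n$-integrable. Hence
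$Q(t,x+\xi)\ge Q(z)+\ell\xi-B\xi^2/2$ for all $\xi$ and some $\ell\in\R$. Since $Q$ is
differentiable in $x$, necessarily $\ell=U^0_x(z)$.

Combining these bounds with (\ref{LY}) and Taylor's formula, we get, for small $\delta\ge0$
and $\xi$,
\[
U(t-\delta,x+\xi)\le\big(\tfrac12U^0_{xx}-U^0_t+\rho U^0\big)(z)\,\xi^2+o(\xi^2)+C\delta ,
\]
locally uniformly in $z\in S$. By (\ref{crit}), the right side is locally at most
$-c\xi^2+C\delta$. The left side vanishes if $(t-\delta,x+\xi)\in S$, which proves the lemma.
\end{proof}

We can now finish the proof of Theorem \ref{T1}. It suffices to show that $n=0$, since then
$U^0=U\le0$. Suppose that $n(S\cap O)>0$, with $O$ and $N$ as in Lemma \ref{L3}.

The function $\int_{t<v\le t+\delta}p(v-t,y-x)\,dn$ of $(t,x)$ is finite by Lemma \ref{L1},
so it tends to $0$ pointwise as $\delta\downarrow0$. Fix $\delta$ such that it is at most
$\frac12e^{-N/2}$ on a subset of $S\cap O$ of positive measure. Intersecting this subset with
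a suitable time interval of length $\delta$, we get a Borel set $A$ with $n(A)>0$ and
\[
\int_{A\cap\{v>t'\}}p(v-t',y-x')\,dn\le\tfrac12e^{-N/2}\qquad\text{for all }(t',x')\in A .
\]

Let $(t,x)$ be arbitrary. If $(t',x'),(v,y)\in A$ and $t<t'<v$, Lemma \ref{L3} gives
\[
p(v-t,y-x)\le(2\pi(v-t'))^{-1/2}\le e^{N/2}p(v-t',y-x').
\]
Let $t'$ attain or approach the infimum of the times after $t$ that occur in $A$. The set $A$
has at most one point at each time, and $n$ has no atoms. So (\ref{revuz}) shows that, from
every $(t,x)$, the probability of a later visit to $A$ is at most $1/2$.

Since $n(A)>0$, there is $x$ such that, from $(0,x)$, the event that $A$ is visited at a
positive time has positive probability. The conditional probability of this event given
$\mathcal F_s$ is a martingale of the Brownian filtration, hence continuous. By Lemma
\ref{L1}, on the event there is a first such visit. The martingale is at most $1/2$ before
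that visit and equals $1$ at the visit. This contradiction completes the proof.

\subsection{Proof of Theorem \ref{T2}}

We pass to natural scale, which preserves the hypotheses. Thus $L=a(x)\partial_x^2$ with
$a>0$ continuous. Second derivatives are understood as distributions. On an interval where
the agent waits, profiles solve
\begin{equation}\label{wait}
v_r''=(rv_r-\varphi_r)/a .
\end{equation}
For a measure $\mu$, let $A^\mu_t=\frac12\int\ell^y_t\,\mu(dy)$, where $\ell^y$ is the local
time of $X$ at $y$. We start with the auxiliary randomized solution.

\begin{lemma}\label{L4}
There are profiles $u(x)$, $x\in I$, and a Radon measure $\mu\ge0$ on $I\setminus P$, where
$P=\{x:u(x)=0\}$, with the following properties.
\begin{enumerate}
\item[(i)] $u_r$ is nonincreasing in $r$, and $-g\le u_r\le C(1+1/r)$. On each compact set,
$u_r$ is Lipschitz with constant $C(r+1/r)$.
\item[(ii)] $u_r''=(ru_r-\varphi_r)/a+u_r\mu$ on $I\setminus P$.
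\item[(iii)] $U=\av u$ is nonpositive and vanishes on $\supp\mu$, and $\varphi\ge0$ on $P$.
Moreover $U'$ is locally Lipschitz, and
$aU''=(\bar rU-D(u)-\varphi)1_{I\setminus P}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take compact intervals $I^n\uparrow I$. For continuous $\lambda\ge0$ on $I^n$, let
$u^\lambda$ be the profile of stopping at rate $(a\lambda)(X)$, or on leaving $I^n$ if that
happens first. It solves the equation in (ii) with $\mu=\lambda\,dx$ and vanishes on
$\partial I^n$. Also $-g\le u_r^\lambda\le C_n$, independently of $r$ and $\lambda$.

For $N>0$, the map $\lambda\mapsto N\av{u^\lambda}^+$ is a continuous and compact self-map of
$\{0\le\lambda\le NC_n\}\subset C(I^n)$. Schauder's theorem gives a fixed point $\lambda_n$,
with profile $u^n$ and mean $U_n$. Then
\[
aU_n''=\av{ru^n_r}-\varphi+aN(U_n^+)^2\ge-f-Lg+aN(U_n^+)^2 .
\]
Evaluating at a maximum shows that $U_n\le1/n$ if $N=N(n)$ is large. The cost is then at most
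$\sup g+1$ from every point. So the expected running cost during one unit of time is
uniformly bounded, and the Markov property gives $u^n_r\le C(1+1/r)$.

On compact sets, $U_n$ is uniformly bounded and semiconvex, hence uniformly Lipschitz. For
$r<r'$ the difference $u^n_r-u^n_{r'}$ is nonnegative, so its second derivative is locally at
least $-C(1+r')$. It is therefore locally Lipschitz with constant $C(r'+1/r)$. Since
\[
u_r^n=U_n+\int(u^n_r-u^n_{r'})\,dF(r'),
\]
the bounds in (i) hold uniformly in $n$. Also $u^n_r$ is convex in $r$. Hence a subsequence
converges, locally uniformly in $(r,x)$, to some $u$ satisfying (i), and $U\le0$.

Near a point outside $P$, some $u_r$ stays away from zero. As
$\lambda_nu_r^n=(u_r^n)''+O(1)$, the measures $\lambda_ndx$ have bounded mass there. A vague
limit $\mu$ satisfies (ii) and vanishes on $\{U<0\}$. This gives the equation for $U$ off
$P$.

On all of $I$ we have $U''\ge(\av{ru_r}-\varphi)/a$, so $U$ is locally semiconvex. Every
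point of $P$ is a maximum of $U$. It follows that $\varphi\ge0$ on $P$, and that $U$ is
differentiable on $P$ with $U'=0$. Together with the equation off $P$, this proves (iii).
\end{proof}

From now on $D(x)$ stands for $D(u(x))\ge0$, and $\supp\mu$ is taken in $I\setminus P$. On
$\supp\mu$ the profile $u(x)$ has mean zero and is not zero. By (\ref{cheb}),
\begin{equation}\label{pos}
D(x)>0,\qquad \av{e^{-rs}u_r(x)}>0\qquad(x\in\supp\mu,\ s>0).
\end{equation}

\begin{lemma}\label{L5}
\begin{enumerate}
\item[(i)] A compact subset of $I$ meets only finitely many components of $I\setminus P$.
\item[(ii)] We have $D''=\chi-\psi$ on $I$, where $\psi=\av{(r-\bar r)(ru_r-\varphi_r)}/a$.
Here $\chi\ge0$ is a Radon measure on $I$ that equals $D\mu$ off $P$ and has an atom at every
$p\in\partial P$. Moreover $\int|x-p|\,\mu(dx)$ is finite near each such $p$.
\item[(iii)] The process $Y_t=\int_0^th(s)f(X_s)ds+\av{e^{-rt}(u_r+g)(X_t)}$ is a
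submartingale up to the exit from any compact interval, and $U\le V^\infty-g$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Where $\varphi>0$, the function $U$ is concave, and strictly so off $P$. On a component
with both endpoints in $P$, $U$ is nonpositive and vanishes at the endpoints. So
$\varphi\le0$ somewhere in the component, while $\varphi\ge0$ at its endpoints. Its closure
thus contains a zero of $\varphi$, and these zeros are isolated.

(ii) The equation off $P$ follows from Lemma \ref{L4}(ii). On $P$ we have $D=0$ and
$a\psi=(\av{r^2}-\bar r^2)g>0$. Since $D$ is locally Lipschitz, $D\mu$ is finite near each
$p\in\partial P$, and $D$ has one-sided derivatives there. By symmetry, all the claims follow
once we show that $D'(p+)>0$ when $p$ is the left endpoint of a component.

Suppose $\varphi<0$ just to the right of $p$. Then $\varphi(p)=0>\varphi'(p)$ and
\[
aU''(x)=\big(|\varphi'(p)|-D'(p+)\big)(x-p)+o(x-p).
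\]
Since $U\le0$ and $U(p)=U'(p)=0$, we get $D'(p+)\ge|\varphi'(p)|$.

Otherwise $\varphi>0$ just to the right of $p$. There $U<0$, so $\mu=0$ and $D''=-\psi<0$.
Since $D\ge0=D(p)$, again $D'(p+)>0$.

(iii) On all of $I$, $u_r''=(ru_r-\varphi_r)/a+\zeta_r$, where
\[
\zeta_r=u_r\mu+1_P\frac{\varphi_r}a\,dx
+\sum_{p\in\partial P}\big(u_r'(p+)-u_r'(p-)\big)\delta_p .
\]
The local total variation of $\zeta_r$ is $O(r+1/r)$. In each of the three terms, the
coefficient is nonincreasing in $r$ and has nonnegative mean. By (\ref{cheb}),
$\av{e^{-rt}\zeta_r}\ge0$, and the It\^o--Tanaka formula gives the submartingale property.
Removing the localization,
\[
U+g\le\E Y_t\le V^\infty+C\av{e^{-rt}(1+1/r)}.
\]
Now let $t\to\infty$.
\end{proof}

Let $\Sigma=P\cup\supp\mu$. It is closed and $U=0$ on it, so
$\Sigma\subset\{V^\infty\ge g\}$.

A \emph{plan} consists of finitely many modes. The agent waits in the interior of each
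interval, and at an endpoint she either stops or passes to another mode of the plan. Immediate
stopping also counts as a plan. A plan is \emph{acceptable} if it stops only in $\Sigma$ and
costs at most $g$ in each of its states.

To \emph{fall back} means to stop at the first entry time $\sigma_\Sigma$ into $\Sigma$. The
profile $u^\Sigma$ of this plan satisfies
\[
u_r(x)-u_r^\Sigma(x)=\E_x[e^{-r\sigma_\Sigma}u_r(X_{\sigma_\Sigma})].
\]
So $u^\Sigma$ is continuous, bounded by $C(1+1/r)$, and zero on $\Sigma$. By (\ref{cheb}),
\begin{equation}\label{fall}
\av{e^{-rt}(u_r-u_r^\Sigma)}\ge0\qquad(t\ge0).
\end{equation}
In particular, falling back is acceptable.

Call a component of $I\setminus P$ \emph{active} if $\mu$ charges it. Outside the active
components, $u=u^\Sigma$. A \emph{path of plans} from $z$ is a family of acceptable plans,
indexed by $[0,1]$, which all stop in one finite set and whose profiles at $z$ vary
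continuously in $\|\cdot\|$.

\begin{lemma}\label{L6}
Let $\Omega$ be an active component and $x_0\in I\cap\overline\Omega$. There are $c,C>0$ with
the following property. If $z\in\Omega$ is close enough to $x_0$ and $0<e<B\le c|z-x_0|$,
then there is a path of plans from $z$ whose profiles $u(z)+\xi^t$ satisfy
\[
\av{\xi^0}\ge-e,\qquad\av{\xi^1}\le-B,\qquad\|\xi^t\|\le CB .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: extra randomized stopping.} Let $\nu\ne0$ be the restriction of $\mu$ to a
compact subset of $\Omega$. Let $\mathcal J\subset\Omega$ be a compact interval with $z$ and
$\supp\nu$ in its interior, and let $\sigma_{\mathcal J}$ be its exit time. Write $d$ for the
distance to $\partial\mathcal J$. For $\eta\in(0,1]$ put $\mu_\eta=\mu+\eta\nu$ and
$\Lambda=\exp(-A^{\mu_\eta})$.

Consider the randomized plan that survives to time $s$ with probability $\Lambda_s$ and falls
back at $\sigma_{\mathcal J}$. Its profile $y$ solves
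$y_r''=(ry_r-\varphi_r)/a+y_r\mu_\eta$, with $y=u^\Sigma$ on $\partial\mathcal J$. Hence
$y=u-\eta v-q$, where
\[
v_r=\E\int_0^{\sigma_{\mathcal J}}e^{-rs}\Lambda_su_r(X_s)\,dA^\nu_s,\qquad
q_r=\E\big[e^{-r\sigma_{\mathcal J}}\Lambda_{\sigma_{\mathcal J}}
(u_r-u_r^\Sigma)(X_{\sigma_{\mathcal J}})\big].
\]
By (\ref{fall}), $\av q\ge0$. Since $u-u^\Sigma$ vanishes on $P$, $\|q(z)\|\to0$ as
$\mathcal J\uparrow\Omega$, uniformly in $\eta$.

Put $\omega=1$ if $x_0\in\Omega$, and $\omega=|z-x_0|$ otherwise. We claim that, for
$\mathcal J$ large,
\begin{equation}\label{slack}
\|v(z)\|\le C\omega,\qquad\av{v(z)}\ge c'\omega,\qquad
\av v\ge c_{\mathcal J}\,d\ \text{ on }\mathcal J .
\end{equation}
The three constants are positive and independent of $\eta$, and $C,c'$ are also independent
of $z$ and $\mathcal J$.

The first bound holds because $\int\Lambda\,dA^\nu\le1$, and because $X$ reaches $\supp\nu$
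before $P$ with probability $O(\omega)$.

For the third, fix $y_0\in\supp\nu$. Let $p$ be the left endpoint of $\mathcal J$, and let
$p<x\le y_0$; the other side is symmetric. From $x$, the process reaches $y_0$ before $p$
with probability $(x-p)/(y_0-p)$. By the Green function formula, the conditional mean of
$s+A^{2\mu}_s$ at the hitting time is at most
\[
\int_{(p,y_0)}(w-p)\big(dw/a(w)+2\mu(dw)\big).
\]
So, with conditional probability at least $1/2$, $y_0$ is reached within a bounded time and
with $\Lambda$ bounded below. From $y_0$, the functional $A^\nu$ increases at once. By
(\ref{pos}) and continuity in the arrival time, the subsequent contribution to $\av v$ is at
least a positive constant. This proves the third bound.

Since $\av v$ increases with $\mathcal J$, the second bound follows when $x_0\in\Omega$. When
$x_0\in\partial\Omega$, run the same argument on $\Omega$ with $p=x_0$ and $\eta=1$, which is
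the worst case. The integral is finite by Lemma \ref{L5}(ii). Monotone convergence as
$\mathcal J\uparrow\Omega$ completes the proof of (\ref{slack}).

Take $c=c'/2$ and $\eta_1=2B/(c'\omega)\le1$. Fix $\eta_0>0$ small and $\mathcal J$ large.
For $\eta\in[\eta_0,\eta_1]$, the profile $y(z)-u(z)$ has norm at most $CB$. Its mean is at
least $-e/2$ at $\eta_0$ and at most $-2B$ at $\eta_1$. Also $\av y\le-c_1d$ on $\mathcal J$,
with $c_1=\eta_0c_{\mathcal J}$. It remains to approximate $y(z)$ within $e/2$ by acceptable
plans. All estimates below are uniform in $\eta\in[\eta_0,\eta_1]$.

\emph{Step 2: coins on a grid.} Take a partition $z_0<\dots<z_N$ of $\mathcal J$ that
contains $z$, and put $\mathcal J_i=[z_{i-1},z_{i+1}]$. Let $G_r^i$ be the Dirichlet Green
operator of $-\partial_x^2+r/a$ on $\mathcal J_i$. Let $\mathcal H_iy$ be the solution of
(\ref{wait}) on $\mathcal J_i$ with the boundary values of $y$. Then
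$\mathcal H_iy-y=G_r^i(y_r\mu_\eta)$.

Put $\ell_i=G_0^i\mu_\eta(z_i)$ and $\pi_i=\ell_i/(1+\ell_i)$. On arriving at an interior
grid point $z_i$, the agent falls back with probability $\pi_i$, and otherwise waits in
$\mathcal J_i$. At $z_0$ and $z_N$ she falls back. Her profiles on arrival satisfy
\[
\hat y(z_i)=(1-\pi_i)\mathcal H_i\hat y(z_i)+\pi_iu^\Sigma(z_i).
\]
The profile $y$ satisfies the same equation up to the residual
\[
(1-\pi_i)\big[G_r^i\big((y_r-u_r^\Sigma)\mu_\eta\big)(z_i)-\ell_i(y_r-u_r^\Sigma)(z_i)\big],
\]
where we used $u^\Sigma=0$ on $\supp\mu$.

As the mesh tends to $0$, the ratio of the kernels of $G_r^i$ and $G_0^i$ tends to $1$
uniformly, for each $r$. So the residual is at most $\ell_i\epsilon_r$ in absolute value,
where $\|(\epsilon_r)\|\to0$ by dominated convergence. Summing the residuals along the walk
of $X$ on the grid gives
\[
|\hat y_r(z_i)-y_r(z_i)|\le\epsilon_r\,\E_{z_i}A^{\mu_\eta}_{\sigma_{\mathcal J}}
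\le C\epsilon_r\,d(z_i).
\]
Since $d$ is concave, $\av{\mathcal H_i\hat y-\mathcal H_iy}\le o(1)d$. Since $\av y\le0$,
also $\av{G^i_r(y_r\mu_\eta)}\le o(1)G_0^i\mu_\eta\le o(1)d$. For a fine partition, which we
now fix, it follows that $\|\hat y(z)-y(z)\|\le e/4$ and
$\av{\mathcal H_i\hat y}\le-c_1d/2$ on every $\mathcal J_i$.

\emph{Step 3: removing the coins.} Whether $\ell_i>0$ does not depend on $\eta$. If
$\ell_i>0$, replace the coin at $z_i$ by the mode $[z_i-\ell_i\varsigma,z_i+\varsigma]$, with
$\varsigma>0$ small. At its right end, which is reached first with probability $\pi_i$, the
agent falls back. At its left end she passes to the mode $\mathcal J_i$.

For each $r$, the new profiles $\tilde y(z_i)$ solve a finite, strictly substochastic linear
system, which tends to the previous one as $\varsigma\to0$. They are bounded by $C(1+1/r)$,
so they converge to $\hat y(z_i)$ in norm. For small $\varsigma$ we thus have
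$\|\tilde y(z)-y(z)\|\le e/2$ and $\av{\mathcal H_i\tilde y}\le-c_1d/4$.

On each small interval, the mean profile is at most $0$ at the right end and below a fixed
negative constant at the left end. Its second derivative is bounded. So it is nonpositive for
small $\varsigma$, and the plan is acceptable.

Its profile is continuous in $\eta$. It falls back only from $z_0$, $z_N$ and the points
$z_i+\varsigma$. Hence it stops in a finite set that does not depend on $\eta$.
\end{proof}

Let $R\subset\Sigma$ consist of $\supp\mu$ and the endpoints in $I$ of the active components.
It is closed by Lemma \ref{L5}(i).

\begin{lemma}\label{L7}
For each $x_0\in R$ there are $\epsilon>0$ and a finite set $\Sigma_0\subset\Sigma$ with the
following property. For every $x\in\Sigma$ with $|x-x_0|<\epsilon/4$, some acceptable plan
has first mode $[x_0-\epsilon,x_0+\epsilon]$, stops only in $\Sigma_0$, and costs exactly
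$g(x)$ at $x$.
\end{lemma}

\begin{proof}
Let $[\alpha,\beta]=[x_0-\epsilon,x_0+\epsilon]$, and let $G$ be the Dirichlet Green operator
of $-\partial_x^2$ on this interval. Put $\Delta=G\chi(x_0)$. By (\ref{pos}) and Lemma
\ref{L5}(ii), $0<\Delta\le C\epsilon$, and $\Delta\ge c\epsilon$ if $x_0\in\partial P$. By
concavity, $G\chi\le2\Delta$, and $G\chi\ge\Delta/2$ on the middle half of the interval. All
asymptotics below refer to $\epsilon\to0$.

\emph{Step 1: the effect of waiting.} Let $u+\delta$ solve (\ref{wait}) on $[\alpha,\beta]$,
with $\delta(\alpha)=\xi_\alpha$ and $\delta(\beta)=\xi_\beta$. Assume that both boundary
profiles satisfy
\begin{equation}\label{small}
|\av\xi|+|D(\xi)|+\epsilon^2\|\xi\|=o(\Delta).
\end{equation}
Put $\Phi=-\av\delta''$. Lemmas \ref{L4}(iii) and \ref{L5}(ii) give
\[
a\Phi=D(\delta)-\bar r\av\delta+\varphi1_P,\qquad D(\delta)''=-\chi+O(\|\delta\|).
\]

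We have $\epsilon^2\sup\|\delta\|=o(\Delta)$. If $x_0\in\partial P$, this follows from
$\|\delta\|\le C+\|\xi_\alpha\|+\|\xi_\beta\|$. If $x_0\in\supp\mu$, it follows from
\[
|\delta_r|\le|\xi_{\alpha,r}|+|\xi_{\beta,r}|+C(1+1/r)G\mu,\qquad G\mu\le C\,G\chi .
\]
Hence $D(\delta)=G\chi+o(\Delta)$. Also
$|\av\delta|\le o(\Delta)+C\epsilon^2\sup|\Phi|$, which gives $\av\delta=o(\Delta)$.
Therefore
\begin{equation}\label{Phi}
a\Phi=G\chi+\varphi1_P+o(\Delta)\quad\text{uniformly on }[\alpha,\beta].
\end{equation}

For $|x-x_0|<\epsilon/4$ define $\Pi(z)=\int_x^z(z-w)\Phi(w)\,dw$. Since $\varphi\ge0$ on
$P$, (\ref{Phi}) gives
\[
c\Delta(z-x)^2\le\Pi(z)\le C\epsilon\Delta\qquad(z\in[\alpha,\beta]).
\]
The function $\av\delta+\Pi$ is affine. Suppose that
\begin{equation}\label{tang}
\av{\xi_\alpha}+\Pi(\alpha)=0,\qquad\av{\xi_\beta}+\Pi(\beta)=0 .
\end{equation}
Then $\av{u+\delta}=U-\Pi\le0$, with equality at $x\in\Sigma$. So it suffices to find
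acceptable plans from $\alpha$ and $\beta$ that satisfy (\ref{small}) and (\ref{tang}), and
that stop in a finite set independent of $x$. Put $B=\epsilon^{1/2}\Delta$.

\emph{Step 2: both $\alpha$ and $\beta$ lie in active components.} Apply Lemma \ref{L6} at
$\alpha$ and at $\beta$, with this $B$ and $e=\epsilon^3\Delta$. Condition (\ref{small})
holds uniformly along both paths. The first expression in (\ref{tang}) is positive at the
start of the path from $\alpha$ and negative at its end, whichever plan is used at $\beta$.
The symmetric statement holds for the second expression.

The Poincar\'e--Miranda theorem states that a continuous map $[0,1]^2\to\R^2$ has a zero if,
for $i=1,2$, its $i$th component is positive on the face $t_i=0$ and negative on the face
$t_i=1$. This gives (\ref{tang}). The paths do not depend on $x$, so neither does $\Sigma_0$.

\emph{Step 3: only one side is active.} Now $x_0\in\partial P$. Say the right side is active,
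so that $u=u^\Sigma$ just to the left of $x_0$. At $\beta$ we use the path of Step 2. It
remains to construct a path from $\alpha$.

Put $\Theta=1$ if $\varphi(x_0)>0$ and $P$ contains a left neighborhood of $x_0$, and
$\Theta=\epsilon$ otherwise. By (\ref{Phi}), $\Pi(\alpha)\ge c\epsilon^2\Theta$.

Let $\alpha'=\alpha-\epsilon^{5/4}$. From $\alpha$, the agent waits in $[\alpha',\beta]$. At
$\alpha'$ she falls back. At $\beta$ she follows a plan with profile $u(\beta)+\tilde\xi$,
taken from Lemma \ref{L6} with $e=\epsilon^4$ and with $4\epsilon^{-1/4}B$ in place of $B$.
Note that $\|\tilde\xi\|=O(\epsilon^{5/4})$.

Let $u+\tilde\delta$ be the resulting profile on $[\alpha',\beta]$. The derivation of
(\ref{Phi}) applies to this interval too, and gives $|\av{\tilde\delta}''|\le C\Theta$. Hence
\[
\av{\tilde\delta(z)}=(z-\alpha')\Big(\frac{\av{\tilde\xi}}{\beta-\alpha'}
+O(\epsilon\Theta)\Big).
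\]
So the plan is acceptable whenever $\av{\tilde\xi}\le-C_1\epsilon^2\Theta$, for a large
constant $C_1$. Keep the part of the path after the last parameter at which equality holds.

Put $\xi_\alpha=\tilde\delta(\alpha)$. Its mean starts at $O(\epsilon^{9/4}\Theta)$, ends
below $-B$, and is $O(\epsilon^{3/2})$ throughout. Its norm is bounded. Finally,
$D(\xi_\alpha)$ differs by $o(\Delta)$ from the Green potential of $\chi$ on
$[\alpha',\beta]$ evaluated at $\alpha$, which is $O(\epsilon^{5/4})$. So (\ref{small})
holds, and so do the sign conditions of Step 2. We conclude as there.
\end{proof}

We now assemble the rule. Cover $R$ by the neighborhoods $|x-x_0|<\epsilon/4$ of Lemma
\ref{L7}. Assign one of them to each $x\in R$, in such a way that each compact subset of $R$
uses only finitely many. Call the resulting plan the \emph{restart plan} of $x$. The rule has
three kinds of modes.

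\begin{enumerate}
\item \emph{Stationary modes.} Remove from $I$ the closures of the active components. The
closure of each remaining component is the interval of a mode, in which the agent stops on
$P$. The profile in this mode is $u$, and its endpoints in $I$ belong to $R\cap P$.
\item \emph{Fallback modes.} We include the fallback plan on each component of
$I\setminus\Sigma$ that lies in an active component and is not covered by the chosen
neighborhoods. We also include it on the component prescribed in (iii).
\item \emph{Restart modes.} Let $\Sigma^*$ consist of the centers $x_0$ of the chosen
neighborhoods, their sets $\Sigma_0$, and the endpoints in $I$ of the modes above. We include
the modes of the restart plan of every $x\in\Sigma^*\cap R$.
\end{enumerate}

There are countably many modes, and their intervals cover $I$. Whenever a mode prescribes
stopping at an endpoint $x$, we have $x\in\Sigma^*$. If $x\in R$, the successor is the first
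mode of the restart plan of $x$. Otherwise $x\in P$ is interior to a stationary mode, which
we take as the successor. In both cases the profile of the successor at $x$ is nonincreasing
in $r$ and has mean zero.

Switches do not accumulate. Indeed, during a bounded time $X$ stays in a compact set. On that
set, leaving the first mode of a restart plan requires a displacement bounded below, so there
are finitely many restarts. Each plan has finitely many modes, and a stationary mode can only
end in a restart.

Let $w_r(m,x)$ be the cost of $\tau_0$ at discount rate $r$. By construction
$\av{w(m,x)}\le g(x)$, which is the first condition in (\ref{eq}). Put
\[
\tilde Y_t=\int_0^th(s)f(X_s)ds+\av{e^{-rt}w_r(M_t,X_t)} .
\]
By the Markov property of $(M,X)$, $J(\tau_\epsilon)=\E\tilde Y_\epsilon$ for all
$\epsilon\ge0$.

In a fallback or restart mode, $\tilde Y$ is a local martingale. In a stationary mode it is a
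local submartingale, by Lemma \ref{L5}(iii). It does not jump at a switch where no stop is
prescribed. At a switch to $m'$ where a stop is prescribed at $x$, it jumps by
\[
\av{e^{-rt}(w_r(m',x)-g(x))},
\]
which is nonnegative by (\ref{cheb}). The first term of $\tilde Y$ is increasing and the
second lies in $[0,\sup g]$, so the localization can be removed. Thus
$J(\tau_\epsilon)\ge J(\tau_0)$ for every $\epsilon>0$. This proves (i) and (iii).

For (ii), we first check that $R$ is compact. Where $V^\infty<g$ there are no points of
$\Sigma$. On an interval where $\varphi>0$, the function $U\le0$ is concave, and strictly so
off $P$. Its zero set there is an interval whose interior lies in $P$, and so contains at
most two points of $R$. Hence $R$ stays away from both ends of $I$.

It follows that finitely many neighborhoods are chosen. By Lemma \ref{L5}(i) there are
finitely many active components, and hence finitely many stationary modes. The fallback modes,
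apart from the one prescribed in (iii), have disjoint interiors, have an endpoint in $R$, and
extend beyond a fixed neighborhood of $R$. So they are finite in number too. Therefore
$\Sigma^*$ is finite, and the rule has finitely many modes. This completes the proof of
Theorem \ref{T2}.

\end{document}
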